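# Sharp Generalization Rates for In-Context Polynomial Regression with Transformers: Constant Width Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsu, Shen, Liao and Lai studied transformers trained to regress, in context, functions within $\delta$ of a polynomial of degree $d$. For context length $n$ and $L$ training prompts, they use $O(dn)$ heads, assume a well-conditioned feature covariance, and obtain a statistical error $\tilde O(\sqrt{nd^3/L})$. We show that four blocks, two heads and embedding dimension 13 give generalization error $O(\delta^2+d/n+\log(nL)/L)$, for every degree and every input distribution. All three terms are sharp for empirical risk minimization. A second architecture, of constant width and depth $O(\log d)$, uses blank tokens to replace $d/n$ by a term exponentially small in $n$. Its exponent and its constant in front of $\delta^2$ are optimal up to factors $1\pm\varepsilon$, and its statistical error is polylogarithmic in $d$. We give extensions to splines and to several variables.

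## 1 Introduction

A pre-trained transformer can infer a regression task from the examples in its prompt while its weights stay fixed [1]. This is called in-context learning (ICL). A statistical theory of ICL should say how the error depends on the context length $n$, the number $L$ of training prompts, and the complexity of the tasks. For linear tasks, much of the theory rests on the ability of attention to carry out gradient descent [2, 3].

Hsu, Shen, Liao and Lai [4] treat nonlinear tasks that lie within $\delta$ of a polynomial of degree $d$. Their network builds the monomials $\mathbf v(x)$ with ReLU attention and then applies a fixed inverse covariance matrix. Their main theorem bounds the error of the empirical risk minimizer by

$$
O\Big(\frac{\alpha^2\tau^2R_{\mathbf v}^6\log d}{n}+\delta^2\tau^2R_{\mathbf v}^4+\delta^2\Big)+\tilde O\Big(\sqrt{\frac{nd^3}{L}}\Big). \tag{1}
$$

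Here $\alpha$ bounds the coefficients, $R_{\mathbf v}=\sup\|\mathbf v(x)\|$, and $\tau$ bounds the inverse feature covariance. On $[-1,1]$, $\tau$ is necessarily exponential in $d$. Their experiments suggest a rate $1/L$, and they leave optimality open.

We determine the optimal rates for this problem. For tasks bounded by 1, our contributions are the following.

1. **An exact rate at constant size.** With the embedding and architecture of [4], a network of absolute constant size has error $O(\delta^2+d/n+\log(2nL)/L)$. The bound does not involve $\alpha$, $\tau$, $R_{\mathbf v}$ or the size of the weights (Theorem 1). Each term has a matching lower bound (Corollary 1).
2. **The optimal exponential rate at constant width.** Let $K\le\tau R_{\mathbf v}^2$ be the Christoffel constant defined in (4). With three heads and constant embedding dimension, the first two terms become $(1+\varepsilon)\delta^2+O_\varepsilon\big(\frac dn(1-\frac{1-\varepsilon}{K})^n\big)$ (Theorem 2). No predictor improves the constant or the exponent beyond $\varepsilon=0$ (Theorem 3).
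3. **A limit for shallow networks.** At fixed depth and polynomial size, the error can decay only polynomially in $n$ (Proposition 1). In particular, the class used in [4] cannot reach the exponential rate.

### 1.1 Related Works

Apart from [4], the closest work is that of Ching et al. [5], who improve on Kim et al. [6] for noisy Hölder regression. They already obtain single-head networks and a fast rate in $L$. They assume an input density bounded above and below, use $\Theta(\log n)$ blocks, and take the width proportional to the number of monomials. Their constants depend on the degree. We consider the noiseless model of [4], allow arbitrary input distributions, and make the width independent of the degree.

As a purely statistical upper bound, the rate $d/n$ is known from the leave-one-out analysis of Forster and Warmuth [7]; see also [8]. Cohen, Davenport and Leviatan [9] analyze truncated least squares through a failure probability $O(de^{-cn/K})$, with $c\approx0.11$. We combine the leave-one-out method with the trace argument of Ahlswede and Winter [10] to obtain the prefactor $d/n$ and the sharp exponent. Distribution-free rates for nearest neighbors appear in [11], and transformers are known to learn a nearest neighbor rule [12].

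Our constructions use the positional gating of Havrilla and Liao [13], counting by attention [14], blank tokens as parallel processors [15], and Bird's determinant algorithm [16]. The statistical analysis adapts the sign-pattern method of [17] and offset Rademacher averages [18]. Yang, Srebro and Li [19] prove related VC bounds for hard attention that are logarithmic in the sequence length. Growth of polynomial degree, which drives Proposition 1, is also used for depth lower bounds in [20].

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $A^+$ for the pseudoinverse. Let $\sigma(u)=\max(u,0)$, and define the ramp $\psi(u)=\sigma(u+1)-\sigma(u)$ and the tent $\chi(u)=\sigma(u+1)-2\sigma(u)+\sigma(u-1)$. The map $\operatorname{clip}$ is the projection onto $[-B,B]$. Constants are absolute unless stated otherwise.

## 2 Problem Setup

### 2.1 In-Context Regression

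**Data Generation.** Let $\mathcal D_X$ be a distribution on $X\subseteq[-R,R]$ and $\mathcal D_F$ a distribution on functions $f:X\to[-B,B]$. Draw $f\sim\mathcal D_F$ and, independently, i.i.d. points $x_1,\dots,x_n,x\sim\mathcal D_X$. The prompt is $\mathbf s=(x_1,y_1,\dots,x_n,y_n,x)$ with $y_i=f(x_i)$, and the target is $y=f(x)$. We also write $x_{n+1}=x$ and $y_{n+1}=y$.

**Training, Risk, and Generalization.** The training set $\Gamma$ consists of $L$ independent copies $(\mathbf s^l,y^l)$ of $(\mathbf s,y)$. Set

$$
\mathcal R(G)=\mathbb E\,(G(\mathbf s)-y)^2,\qquad \mathcal R^\Gamma(G)=\frac1L\sum_{l=1}^L(G(\mathbf s^l)-y^l)^2 .
$$

An *empirical risk minimizer* (ERM) $\hat G$ is any measurable choice of a minimizer of $\mathcal R^\Gamma$ over a class $\mathcal G$. Its generalization error is $\mathbb E_\Gamma\mathcal R(\hat G)$.

### 2.2 Transformer Architecture

We use the architecture of [4], with two-layer feedforward networks (FFNs).

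**Definition 1 (Transformer Blocks).** Let $H\in\mathbb R^{d_{\rm embed}\times\ell}$ have columns $\mathbf h_t$. An attention head outputs, in column $t$,

$$
\sum_{s=1}^{\ell}W_V\mathbf h_s\,\sigma(\langle W_K\mathbf h_s,W_Q\mathbf h_t\rangle),
$$

where $W_Q,W_K,W_V$ are square matrices. A block first adds the outputs of $m_G$ heads to $H$. It then adds $W_2\sigma(W_1\mathbf h+\mathbf b_1)+\mathbf b_2$ to each column $\mathbf h$, with hidden width $d_{\rm embed}$. In the last block, attention uses the identity in place of $\sigma$.

**Definition 2 (Transformer Networks).** For $\ell\ge n+1$, the prompt is embedded as the matrix with columns

$$
(x_t,\,0,\dots,0,\,\bar y_t,\,0,\,\mathcal I_t,\,1)^T,\qquad \mathcal I_t=\Big(\cos\frac{t\pi}{2\ell},\,\sin\frac{t\pi}{2\ell}\Big).
$$

The label row has $\bar y_t=y_t$ for $t\le n$ and $\bar y_t=0$ otherwise. Columns $t>n+1$ are *blank* and have $x_t=0$. For $\ell=n+1$ this is exactly the embedding of [4].

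A network applies $L_G$ blocks and outputs entry $n+1$ of the label row. The class $\mathcal G(L_G,m_G,d_{\rm embed},\ell,\kappa)$ consists of the networks with all parameters in $[-\kappa,\kappa]$ whose output lies in $[-B,B]$ whenever the inputs lie in $[-R,R]$ and the labels in $[-B,B]$.

The parameter set is compact and nonempty, so minimizers exist.

## 3 In-Context Polynomial Regression

### 3.1 Regression With and Without Features

We use two estimators. The first is the nearest neighbor rule. A polynomial of degree $d$ has at most $d$ monotone pieces, so its clipped version has total variation at most $2Bd$. This fact alone gives the rate $d/n$ under every input distribution.

The second is ridge regression on $\mathbf v(x)=(1,x,\dots,x^d)^T$. For $\lambda>0$, put

$$
A=\lambda I+\sum_{i\le n}\mathbf v(x_i)\mathbf v(x_i)^T,\qquad \mathbf b=\sum_{i\le n}y_i\mathbf v(x_i).
$$

By the matrix determinant lemma, the prediction is

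$$
\hat y=\mathbf v(x)^TA^{-1}\mathbf b=\frac{\det(A+\mathbf b\,\mathbf v(x)^T)-\det A}{\det A}. \tag{2}
$$

### 3.2 Realizing the Estimators In-Context

**Nearest Neighbors.** Networks are continuous, while the nearest neighbor rule jumps at ties. Moreover, ReLU attention does not normalize its weights. We give the nearly nearest points scores $u_t\ge0$ with $\sum_tu_t\ge1$, and normalize without division:

$$
U_t=\sum_{s\le t}u_s,\qquad w_t=\min(U_t,1)-\min(U_{t-1},1). \tag{3}
$$

The prediction $\sum_tw_t\bar y_t$ takes four blocks.

**Feature Representation.** For (2), we store a whole matrix along one row of $H$, with one entry per token. A constant number of heads then acts on all entries at once. The degree affects the sequence length, which enters the statistical error only through its logarithm.

**Solving Least Squares.** The two determinants in (2) are computed exactly in $O(\log 2d)$ blocks, whatever the conditioning of $A$. Each token then tests one candidate value of their quotient.

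## 4 Generalization Error for In-Context Polynomial Regression

### 4.1 Generalization Error Analysis

Our only assumption is Assumption 1 of [4], where $B$ is called $R_F$.

**Assumption 1 (Polynomial Approximability).** Let $d\ge1$, $\delta\ge0$ and $\alpha,B>0$. Every $f$ in the support of $\mathcal D_F$ satisfies $|f|\le B$ and $|f-p_f|\le\delta$ on $X$, for some $p_f=\mathbf a^T\mathbf v$ with $\|\mathbf a\|\le\alpha$.

Each $p_f$ is $\Lambda$-Lipschitz on $[-R,R]$, with $\Lambda=\alpha d^2\max(1,R)^d$.

**Theorem 1 (Generalization Error at Constant Size).** *Suppose Assumption 1 holds, and let $\mathcal D_X$ be arbitrary. Fix*

$$
L_G=4,\quad m_G=2,\quad d_{\rm embed}=13,\quad \ell=n+1,\quad \kappa\ge2(n+1)^2+\Lambda\sqrt n/B .
$$

*Every ERM satisfies*

$$
\mathbb E_\Gamma\mathcal R(\hat G)\le 24\,\delta^2+\frac{54B^2d}{n}+\frac{CB^2\log(2nL)}{L}.
$$

The bound does not depend on $\kappa$. One class with a large $\kappa$ therefore serves all the degrees that it admits simultaneously.

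A faster rate in $n$ is possible for a given input distribution. Let $\Sigma=\mathbb E\,\mathbf v(x)\mathbf v(x)^T$, and define the *Christoffel constant*

$$
K=\operatorname*{ess\,sup}_{x\sim\mathcal D_X}\ \mathbf v(x)^T\Sigma^+\mathbf v(x). \tag{4}
$$

It is always finite, and $K\ge\operatorname{rank}\Sigma\ge1$. It equals $(d+1)^2$ for the uniform law and $2d+1$ for the arcsine law [9]. Under the assumption $\|\Sigma^{-1}\|\le\tau$ of [4], we have $d+1\le K\le\tau R_{\mathbf v}^2$.

**Theorem 2 (Exponential Rate at Constant Width).** *There are an absolute constant $C_0$ and a finite $\kappa_0=\kappa_0(n,d,L,\alpha,R,B)$ with the following property. Fix $m_G=3$, $d_{\rm embed}=C_0$, $\kappa\ge\kappa_0$, and either*

*(a) $L_G=C_0\lceil\log 2d\rceil$ and $\ell=4d^2(n+1)+(2d)^6+\lceil\sqrt L\rceil$; or*

*(b) $L_G=C_0\lceil d+\log L/\log n\rceil$ and $\ell=n+1$, provided $n\ge(2d)^6$.*

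*Under Assumption 1, for every $\mathcal D_X$ and every $\varepsilon\in(0,1)$, every ERM satisfies*

$$
\mathbb E_\Gamma\mathcal R(\hat G)\le(1+\varepsilon)\delta^2+C_\varepsilon B^2\left[\frac dn\Big(1-\frac{1-\varepsilon}{K}\Big)^n+\frac{L_G^2\,(L_G+\log(2nL))}{L}\right],
$$

*where $C_\varepsilon$ depends only on $\varepsilon$.*

Case (a) has the same order of depth as [4], and its last term is $O(\log^2(2d)\log(2ndL)/L)$. Case (b) needs no blank tokens.

**Remark 1.** To compare with (1), we may take $B\le\alpha R_{\mathbf v}+\delta$. Since $d\le\tau R_{\mathbf v}^2$,

$$
B^2d/n\le 2\alpha^2\tau R_{\mathbf v}^4/n+2\delta^2\tau R_{\mathbf v}^2/n .
$$

For $d\ge2$, Theorem 1 thus reduces the approximation terms of (1) by a factor of order at least $\tau R_{\mathbf v}^2$. When $X\subseteq[-1,1]$, this factor is at least $4^{d-1}$, because the monic Chebyshev polynomial is bounded by $2^{1-d}$. The statistical term falls from $\tilde O(\sqrt{nd^3/L})$ to $O(\log(2nL)/L)$.

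We turn to optimality. Let $\mathcal R^*(\mathcal D_X,\mathcal D_F)$ be the infimum of $\mathcal R$ over all measurable predictors. It is a lower bound for every training procedure and every $L$.

**Theorem 3 (Lower Bounds).** *Let $R=1$ and $\delta\le B$.*

*(a) Let $K_0\ge2d+1$ and $\alpha\ge\alpha_dB$, where $\alpha_d$ depends only on $d$. Over all $X,\mathcal D_X,\mathcal D_F$ satisfying Assumption 1 with $\Sigma$ invertible and $K\le K_0$,*

$$
\sup\mathcal R^*(\mathcal D_X,\mathcal D_F)\ge\max\left\{\delta^2,\ \frac{B^2}{6}\min\Big(1,\frac dn\Big)\Big(1-\frac1{K_0}\Big)^n\right\}.
$$

*(b) Let $L_G\ge2$, $d_{\rm embed}\ge13$ and $\kappa\ge3\ell^2+16L+B$. If $\mathcal D_X$ is uniform on $[0,1]$ and $f\equiv0$, then some ERM satisfies*

$$
\mathbb E_\Gamma\mathcal R(\hat G)\ge\frac{B^2}{36}\min\Big(1,\frac{\log(2nL)}{L}\Big).
$$

Part (b) applies to guarantees that cover every minimizer, as those of [4] and of this paper do. It is not a lower bound for all learning rules.

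Letting $K_0\to\infty$, and using Theorem 1 together with the trivial bound $4B^2$, gives the exact rate.

**Corollary 1.** *Let $R=1$, $\delta\le B$ and $\alpha\ge\alpha_dB$. Take the class of Theorem 1, with $\kappa$ also satisfying the condition of Theorem 3(b). The supremum of $\mathbb E_\Gamma\mathcal R(\hat G)$ over all ERMs and all $X,\mathcal D_X,\mathcal D_F$ satisfying Assumption 1 equals, up to absolute constant factors,*

$$
\delta^2+B^2\min\Big\{1,\ \frac dn+\frac{\log(2nL)}{L}\Big\}.
$$

In Theorem 2, either the length or the depth grows with the target accuracy $1/L$. At constant width, some such growth is unavoidable.

**Proposition 1.** *Let $\mathcal D_X$ be uniform on $[0,1]$, and let $f(x)=ax$ with $a$ uniform on $[0,1]$. Allow arbitrary weights, and FFNs with $L_{\rm FFN}$ layers of width $d_{\rm embed}$. Every network satisfies $\mathcal R(G)\ge(2m_Gd_{\rm embed}\ell)^{-C'}$, where $C'$ depends only on $L_G$ and $L_{\rm FFN}$.*

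### 4.2 Proof of Theorems 1 and 2

We separate approximation from estimation. The three lemmas below are proved in Appendix B, as are Theorem 3 and Proposition 1.

**Approximation Theory.**

**Lemma 1.** *The class of Theorem 1 contains a network $\tilde G$ with $\mathcal R(\tilde G)\le12\delta^2+27B^2d/n$.*

**Lemma 2.** *Each class of Theorem 2 contains a network $\tilde G$ such that, for all $\varepsilon\in(0,1)$,*

$$
\mathcal R(\tilde G)\le(1+\varepsilon)\delta^2+C_\varepsilon B^2\Big[\frac dn\Big(1-\frac{1-\varepsilon}K\Big)^n+\frac1L\Big].
$$

Neither network depends on $\mathcal D_X$, $\mathcal D_F$ or $\delta$.

**Statistical Theory.**

**Lemma 3.** *Suppose $|y|\le B$. For any class of Definition 2 and any $\varepsilon\in(0,1]$, every ERM satisfies*

$$
\mathbb E_\Gamma\mathcal R(\hat G)\le(1+\varepsilon)\inf_{\mathcal G}\mathcal R+\frac{CB^2m_Gd_{\rm embed}^2L_G^2\big(L_G+\log(2m_Gd_{\rm embed}\ell L)\big)}{\varepsilon L}.
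$$

Theorem 1 follows from Lemmas 1 and 3 with $\varepsilon=1$. Theorem 2 follows from Lemmas 2 and 3 applied with $\varepsilon/3$, since $(1+\varepsilon/3)^2\le1+\varepsilon$ and $\log\ell=O(L_G+\log(2nL))$. ∎

## 5 Splines and Beyond

### 5.1 Spline Methods

The spline theorem of [4] concerns linear splines on fixed, equally spaced knots. The network class of Theorem 1 does not need to know the knots or the degree.

**Theorem 4 (Free Knots).** *In Assumption 1, let $p_f$ instead be any $\Lambda$-Lipschitz spline on $[-R,R]$ with at most $m$ pieces of degree at most $q$, where $q\ge1$ and $\Lambda>0$. The knots may depend on $f$. Then Theorem 1 holds with $d$ replaced by $mq$.*

### 5.2 Other Features and Multiple Variables

**Theorem 5.** *Theorem 2(a) holds for the following feature maps $\mathbf v$, where $d+1$ now denotes the number of features:*

*(i) the linear B-splines on $d+1$ equally spaced knots from $-R$ to $R$;*

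*(ii) the monomials in $D$ variables of degree at most $q\ge1$ in each variable, on $X\subseteq[-R,R]^D$.*

*In case (ii), the input occupies $D$ rows, $d_{\rm embed}=C_0+D$, and the last term of the bound is multiplied by $D^2$.*

In case (ii) there are $(q+1)^D$ features, but the statistical error is polynomial in $D$. Both theorems are proved in Appendix C.

## 6 Conclusion

For in-context polynomial regression, the worst-case error of ERM over a transformer class of constant size is now determined up to absolute constants. Constant width also suffices for the optimal exponential decay in the context length. For $n\ge d$, a factor $\log^2(2d)$ remains between the statistical term of Theorem 2(a) and the lower bound. As in [4], the results assume noiseless labels, exact real arithmetic and global minimization of the empirical risk. The constructions use large weights, and we make no claim about numerical stability or training dynamics.

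## Appendix A: Relevant Lemmas

We use three known results.

**Sign patterns** [17, Lemma 17]. If $q_1,\dots,q_M$ are polynomials of degree at most $k$ in $P\le M$ real variables, then $(\mathbf 1\{q_i>0\})_{i\le M}$ takes at most $2(2eMk/P)^P$ values. By adding zero polynomials when $M<P$, the bound $(4eMk)^P$ holds for all $M,P,k\ge1$.

**Golden–Thompson inequality.** For real symmetric matrices $Y,Z$, we have $\operatorname{tr}e^{Y+Z}\le\operatorname{tr}(e^Ye^Z)$.

**Bird's identity** [16]. For an $N\times N$ matrix $Y$, let $\mu(Y)$ be the upper triangular matrix with $\mu(Y)_{ij}=Y_{ij}$ for $i<j$ and $\mu(Y)_{ii}=-\sum_{k>i}Y_{kk}$. Let $F_A(Y)=\mu(Y)A$. For every $N\times N$ matrix $A$, the top left entry of the iterate $F_A^{N-1}(A)$ is $(-1)^{N-1}\det A$.

Next we record two properties of the positional encoding. Put $c_t=\cos(t\pi/2\ell)$ and $\omega=2\ell^2$. The cosine is concave on $[0,\pi/2]$, and $1-\cos(\pi/2\ell)\ge1/\omega$. Hence

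$$
c_t-c_{t+1}\ge1/\omega,\qquad \langle\mathcal I_s,\mathcal I_t\rangle\le1-1/\omega\quad(s\ne t). \tag{5}
$$

In particular, $\psi(\omega(c_s-c_t))=\mathbf 1\{s\le t\}$.

Because of the constant row, any affine function of $(\mathbf h_s,\mathbf h_t)$ is a valid attention score. Using $\psi$ in place of $\sigma$ costs two heads, and using $\chi$ costs three.

We call a row of $H$ a *register*. Results are written into zero registers. An FFN can clear a register $u$ for reuse by adding $\sigma(-u)-\sigma(u)$.

**Lemma 4 (Register Operations).** *One block with at most three heads computes any of the following exactly, in all columns $t$ at once:*

1. *an affine function of the registers, or its image under $\sigma$, $\psi$ or $\chi$;*
2. *the index $t$;*
3. *the product $u_tz_t$, if $|z_t|\le W$ for a known constant $W$;*
4. *the sum $\sum_su_s\mathbf 1\{k_s=q_t\}$, for integer registers $k,q$;*
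5. *the quotient $\lfloor q_t/M\rfloor$, for an integer register $0\le q_t\le\ell$ and a fixed integer $M\ge1$.*

*Proof.* Item 1 uses the FFN. Item 2 is $\sum_s\psi(\omega(c_s-c_t))$. For item 3, (5) gives

$$
\sum_su_s\,\sigma\big(\pm z_t+\omega W(\langle\mathcal I_s,\mathcal I_t\rangle-1)\big)=u_t\,\sigma(\pm z_t),
$$

and we subtract the two heads. Item 4 is $\sum_su_s\chi(k_s-q_t)$. Item 5 is $\sum_s\psi(q_t-Ms)$, using the register from item 2. ∎

**Arrays.** An array with at most six indices and at most $\ell$ entries can be stored lexicographically in one register, with the unused columns masked to zero. Each column recovers its multi-index by items 1, 2 and 5. The address of an entry is affine in its multi-index, so item 4 with $k_s=s$ fetches any specified entry. Equalities and inequalities between indices are tested by $\chi$ and $\psi$.

Consequently, each of the following takes $O(1)$ blocks and $O(1)$ reusable registers: re-indexing an array, adding or multiplying arrays entrywise, masking by an index condition, and summing over an index.

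## Appendix B: Supplementary Materials for Section 4

### B.1 Proof of Lemma 1

**Construction.** Here $\ell=n+1$, so $c_{n+1}=0$ and $\sigma(1-\omega c_t)=\mathbf 1\{t=n+1\}$. Put $\eta=B/(\Lambda\sqrt n)$. Besides the six fixed rows of the embedding, we use seven registers $x^*,r,e,a,u,U,w$.

| Block | Attention | FFN |
|---|---|---|
| 1 | $x_t^*=\sum_sx_s\sigma(1-\omega c_s)$ | $r_t=\sigma(x_t-x_t^*)+\sigma(x_t^*-x_t)$ and $e_t=1-\sigma(1-\omega c_t)$ |
| 2 | $a_t=\sum_se_s\sigma(r_t-r_s)$ | $u_t=\sigma(e_t-a_t/\eta)$ |
| 3 | $U_t=\sum_su_s\psi(\omega(c_s-c_t))$ | $w_t=\sigma(1-U_t+u_t)-\sigma(1-U_t)$ |
| 4 (linear) | add $\sum_s\bar y_sw_s$ to the label row | zero |

Each block has at most two heads, and all weights are at most $\max(\omega,1/\eta)\le\kappa$ in absolute value. We have $x_t^*=x$, $r_t=|x_t-x|$ and $e_t=\mathbf 1\{t\le n\}$. The registers $U$ and $w$ agree with (3).

Let $r_*=\min_{i\le n}r_i$. A context point attaining $r_*$ has $a_t=0$ and $u_t=1$, so $U_{n+1}\ge1$. Thus $w$ is a probability vector.

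If $w_t>0$, then $u_t>0$. This forces $t\le n$ and $r_t-r_*\le a_t<\eta$. The output is therefore a convex combination of labels of context points with $r_t<r_*+\eta$. In particular it lies in $[-B,B]$, so $\tilde G\in\mathcal G$.

**Risk.** Fix $f$ and let $g=\operatorname{clip}\circ\,p_f$. Then $|f-g|\le\delta$ on $X$. On $[-R,R]$, the function $g$ is $\Lambda$-Lipschitz and has total variation at most $2Bd$.

Sort $x_1,\dots,x_{n+1}$ as $z_1\le\dots\le z_{n+1}$, breaking ties uniformly at random. Given the sorted values, the rank $k$ of the query is uniform. Put $\Delta_j=|g(z_{j+1})-g(z_j)|$ for $1\le j\le n$, and $\Delta_0=\Delta_{n+1}=0$.

Suppose the point of rank $j>k$ has positive weight. Then

$$
z_{k+1}\le z_j\le z_k+r_*+\eta\le z_{k+1}+\eta,
$$

so $|g(z_j)-g(z_k)|\le\Delta_k+\Lambda\eta$. The case $j<k$ is symmetric. Hence

$$
|\tilde G(\mathbf s)-f(x)|\le2\delta+\Lambda\eta+\max(\Delta_{k-1},\Delta_k).
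$$

Since $\sum_j\Delta_j^2\le2B\sum_j\Delta_j\le4B^2d$, averaging over $k$ gives

$$
\mathcal R(\tilde G)\le3\Big(4\delta^2+\frac{B^2}n+\frac{8B^2d}{n+1}\Big)\le12\delta^2+\frac{27B^2d}{n}.\qquad∎
$$

### B.2 Proof of Lemma 2

Take $\lambda=B^2/(\alpha^2L)$ in (2). We first construct a network with values in $[-B,B]$ such that, on every admissible prompt,

$$
|\tilde G(\mathbf s)-\operatorname{clip}\hat y|\le2B/\sqrt L. \tag{6}
$$

Let $2^r$ be the least power of two with $2^r\ge d$, and let $N=2^r+1\le2d$. Extend $\mathbf v$ by zeros to length $N$. This leaves $\hat y$ unchanged. Matrix indices run from $0$ to $N-1$. We begin with case (a).

**Step 1: Features.** Column $(i,j)$ of an $(n+1)\times N$ array fetches $x_i$ and starts from $(z,p,k)=(x_i,1,j)$. It repeats the update

$$
(z,p,k)\leftarrow\big(z^2,\ p\,(1+(k\bmod2)(z-1)),\ \lfloor k/2\rfloor\big).
$$

The quantity $pz^k$ is invariant, so $p=x_i^j$ after $\lceil\log_2N\rceil$ rounds. Masking the indices $j>d$ gives the array $v_j(x_i)$.

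**Step 2: Gram matrices.** Products and sums over arrays of size $(n+1)N^2\le\ell$ give

$$
A_{jk}=\lambda\mathbf 1\{j=k\}+\sum_{i\le n}v_j(x_i)v_k(x_i),\qquad A'_{jk}=A_{jk}+\sum_{i\le n}y_iv_j(x_i)v_k(x).
$$

This takes $O(1)$ blocks.

**Step 3: Determinants.** Bird's map $F_A$ is linear, with matrix

$$
T_{(i,j),(p,q)}=\mathbf 1\{p=i<q\}A_{qj}-\mathbf 1\{p=q>i\}A_{ij}.
$$

We form $T$ in $O(1)$ blocks. To square it, we multiply two re-indexed copies in an array of size $N^6\le\ell$ and sum over the middle pair of indices. After $r$ squarings we have $T^{N-1}$. Bird's identity then gives

$$
\det A=(-1)^{N-1}\sum_{p,q}(T^{N-1})_{(0,0),(p,q)}A_{pq}.
$$

Repeat this for $A'$. Broadcast $\Delta=\det A$ and $\Delta'=\det A'-\det A$ to all columns. We have $\Delta\ge\lambda^N$ and, by (2), $\Delta'=\Delta\hat y$.

**Step 4: Division.** Suppose every column holds a number $g$ with $|g-\operatorname{clip}\hat y|\le\rho$, where $\rho$ is a known constant. Initially $g=0$ and $\rho=B$. Put $h=2\rho/\ell$ and $\zeta_s=g-\rho+sh$. In $O(1)$ blocks, compute

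$$
g'=g-\rho+h\sum_{s=1}^{\ell}\psi\Big(\frac{\Delta'-\zeta_s\Delta}{h\lambda^N}\Big).
$$

Each summand lies in $[0,1]$. It equals 1 if $\zeta_s\le\hat y$, and it equals 0 if $\zeta_s\ge\hat y+h$. So $g'$ is within $h$ of the projection $z$ of $\hat y$ onto $[g-\rho,g+\rho]$.

This interval contains $\operatorname{clip}\hat y$. Hence $z$ lies between $\operatorname{clip}\hat y$ and $\hat y$, and $\operatorname{clip}z=\operatorname{clip}\hat y$. We may therefore replace $(g,\rho)$ by $(\operatorname{clip}g',\,2\rho/\ell)$, with the clipping done by an FFN.

In case (a) we have $\ell\ge\sqrt L$, so one round gives (6). Add the result to the label row, and let all remaining blocks, including the last, have zero weights. The construction uses $O(\log2d)$ blocks and $O(1)$ registers.

**Case (b).** We replace Steps 1 and 2 by rounds $k=0,\dots,2d$. In round $k$, column $t$ holds $x_t^k$, and we broadcast the three numbers

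$$
\sum_{i\le n}x_i^k,\qquad\sum_{i\le n}y_ix_i^k,\qquad x^k .
$$

Column $(j,j')$ of an $N\times N$ array, with $j,j'\le d$, keeps the first if $j+j'=k$, the second if $j=k$, and the third if $j'=k$. These values give $A$ and $A'$ in $O(d)$ blocks.

Step 3 fits because $N^6\le n$. Since $n\ge64$, we have $2/\ell\le n^{-1/2}$. Thus $\lceil\log L/\log n\rceil$ rounds of Step 4 give (6).

In both cases, every intermediate value is a continuous function of the prompt, which ranges over a compact set. The constants $W$ of Lemma 4 therefore exist. All weights are bounded by some finite $\kappa_0(n,d,L,\alpha,R,B)$.

**Risk of the ridge predictor.** Fix $f$ and $\eta\in(0,1/4)$, and write $\mathbf v_i=\mathbf v(x_i)$. Consider the ridge fit to all $n+1$ labeled points. Denote its residuals by $e_i$ and its leverages by

$$
h_i=\mathbf v_i^T\Big(\lambda I+\sum_{j\le n+1}\mathbf v_j\mathbf v_j^T\Big)^{-1}\mathbf v_i .
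$$

Comparing the ridge objective with its value at $p_f$ gives $\sum_ie_i^2\le(n+1)\delta^2+\lambda\alpha^2$. The Sherman–Morrison formula gives $e_{n+1}=(1-h_{n+1})(y-\hat y)$. Also $|y-\operatorname{clip}\hat y|\le\min(|y-\hat y|,2B)$.

The pairs $(e_i,h_i)$ are exchangeable. Splitting according to whether $h_{n+1}\le2\eta$, we obtain

$$
\mathbb E(y-\operatorname{clip}\hat y)^2\le\frac{\delta^2+B^2/L}{(1-2\eta)^2}+\frac{4B^2}{n+1}\,\mathbb E\,\#\{i:h_i>2\eta\}. \tag{7}
$$

To bound the count, let $\phi_i$ be the coordinate vector of $(\Sigma^+)^{1/2}\mathbf v_i$ in an orthonormal basis of the range of $\Sigma$. Then $\mathbb E\,\phi_i\phi_i^T=I$. Almost surely, $\|\phi_i\|^2\le K$ and $\mathbf v_i$ lies in that range. So the design matrices with rows $\mathbf v_i^T$ and $\phi_i^T$ have the same column space.

The ridge hat matrix is dominated by the orthogonal projection onto this space. With $S=\sum_{i\le n+1}\phi_i\phi_i^T$, this gives $h_i\le\phi_i^TS^+\phi_i$.

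Let $\Pi$ be the spectral projection of $S$ for the eigenvalues at most $K/\eta$, and let $\nu$ be its rank. Then

$$
h_i\le\eta+\phi_i^T\Pi S^+\phi_i,\qquad \sum_i\phi_i^T\Pi S^+\phi_i=\operatorname{tr}(\Pi S^+S)\le\nu .
$$

The summands are nonnegative, so $\#\{i:h_i>2\eta\}\le\nu/\eta$.

Put $\beta=\log(1/\eta)$. Each eigenvalue counted by $\nu$ contributes at least $\eta^{1/\eta}$ to $\operatorname{tr}e^{-\beta S/K}$. Since $0\preceq\phi_i\phi_i^T/K\preceq I$, convexity of the exponential gives

$$
\mathbb E\,e^{-\beta\phi_i\phi_i^T/K}\preceq I-\frac{1-\eta}{K}\,\mathbb E\,\phi_i\phi_i^T=\Big(1-\frac{1-\eta}K\Big)I .
$$

Apply Golden–Thompson and independence to remove one summand of $S$ at a time. This yields

$$
\mathbb E\nu\le\eta^{-1/\eta}\,\mathbb E\operatorname{tr}e^{-\beta S/K}\le\eta^{-1/\eta}(d+1)\Big(1-\frac{1-\eta}K\Big)^{n+1}. \tag{8}
$$

Finally, (6) gives

$$
\mathcal R(\tilde G)\le(1+\eta)\,\mathbb E(y-\operatorname{clip}\hat y)^2+4(1+1/\eta)B^2/L .
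$$

Take $\eta=\varepsilon/20$, so that $(1+\eta)(1-2\eta)^{-2}\le1+\varepsilon$, and insert (7) and (8). ∎

### B.3 Proof of Lemma 3

**An empirical cover.** Fix the training prompts. The parameter vector $\theta$ has $P=O(L_Gm_Gd_{\rm embed}^2)$ coordinates. We partition $\mathbb R^P$ so that, on each cell, all hidden states on all $L$ prompts are polynomials in $\theta$.

Suppose the entries entering a block have degree at most $k$ on a cell. Refine the cell by the signs of the attention scores. There are at most $Lm_G\ell^2$ scores, each of degree at most $2k+2$. On each new cell, the attention output has degree at most $3k+3$.

Refine again by the signs of the $Ld_{\rm embed}\ell$ FFN pre-activations. The block output then has degree at most $3k+5$. Starting from $k=0$, all degrees stay below $3^{L_G+1}$.

After the last block, refine by the signs of $G_\theta(\mathbf s^l)-jB/L$, for $l\le L$ and integers $|j|\le L$. There are at most $2L_G+1$ refinements in all. Each uses at most $M=L(m_G\ell^2+d_{\rm embed}\ell+2L+1)$ polynomials per cell. By the sign-pattern bound, the number $\mathcal N$ of cells satisfies

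$$
\log\mathcal N\le(2L_G+1)\,P\log\big(4eM\,3^{L_G+1}\big)=:\mathcal H .
$$

Two networks of $\mathcal G$ in the same cell differ by at most $B/L$ on each training prompt. Their losses $g_l=(G(\mathbf s^l)-y^l)^2\in[0,4B^2]$ therefore differ by at most $4B^2/L$. Choose one representative from each cell that meets $\mathcal G$.

**The fast rate.** Let $g_l'$ be the losses on an independent training set, and let $\xi_l$ be independent random signs. Put $a=1+\varepsilon/2$ and $c=\varepsilon/2$. Then

$$
g_l'-(1+\varepsilon)g_l=a(g_l'-g_l)-c(g_l'+g_l).
$$

Symmetrization gives

$$
\mathbb E\sup_{\mathcal G}\big(\mathcal R-(1+\varepsilon)\mathcal R^\Gamma\big)\le\frac2L\,\mathbb E\sup_{\mathcal G}\sum_l(a\xi_l-c)g_l. \tag{9}
$$

For a fixed loss vector and $\beta=\varepsilon/(9B^2)$,

$$
\mathbb E_\xi\exp\Big(\beta\sum_l(a\xi_l-c)g_l\Big)\le\exp\sum_l\Big(\frac{\beta^2a^2g_l^2}2-\beta cg_l\Big)\le1 .
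$$

Given $\Gamma$, the expected maximum of the sum over the representatives is thus at most $\mathcal H/\beta$. Passing to a representative changes the sum by at most $8B^2$. So (9) is at most $(18\mathcal H/\varepsilon+16)B^2/L$. The lemma follows because $\mathbb E\,\mathcal R^\Gamma(\hat G)\le\inf_{\mathcal G}\mathcal R$. ∎

### B.4 Proof of Theorem 3

**(a)** Let $X$ consist of $d+1$ equally spaced points $z_0,\dots,z_d$ of $[-1,1]$. Define $p$ by $1/p=\min\{K_0,\max(n,d)+1\}$. Give mass $p$ to each of $z_1,\dots,z_d$, and mass $1-dp\ge p$ to $z_0$. Every function on $X$ is the restriction of a unique polynomial of degree at most $d$. Hence $\Sigma$ is invertible and $K=1/p\le K_0$.

Let the values $f(z_j)$ be independent and uniform on $\{-B,B\}$. The interpolating polynomial has coefficient norm at most $\alpha_dB$, where $\alpha_d$ is $\sqrt{d+1}$ times the norm of the inverse Vandermonde matrix. So Assumption 1 holds.

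If the query does not occur in the context, its label has conditional variance $B^2$. Therefore $\mathcal R^*\ge B^2dp(1-p)^n$. We have $dp\ge\frac12\min(1,d/n)$. The factor $(1-p)^n$ either equals $(1-1/K_0)^n$ or is at least $1/e$. Since $2e<6$, the second term of the maximum follows.

For the first term, let $\mathcal D_X$ be uniform on the $M>d$ zeros of the Chebyshev polynomial $T_M$. The functions $1,\sqrt2T_1,\dots,\sqrt2T_d$ are orthonormal for this law, so $\Sigma$ is invertible and $K\le2d+1$. Let $f$ take independent uniform values $\pm\delta$ at these points, with $p_f=0$. Then $\mathcal R^*\ge\delta^2(1-1/M)^n$. Let $M\to\infty$.

**(b)** Put $\gamma=\log(2nL)$ and $M=\max\{2,\lceil4L/\gamma\rceil\}\le8L$. Divide $[0,1]$ into $M$ equal cells. For $i\le n$ and a cell $J$, call $(i,J)$ *empty* if no training prompt has its $i$-th input in $J$. Let $Z$ count the empty pairs. Then

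$$
\mathbb EZ=nM(1-1/M)^L\ge nMe^{-2L/M}\ge\frac{4nL}{\gamma}e^{-\gamma/2}=\frac{2e^{\gamma/2}}{\gamma}\ge1 .
$$

The events are independent for different $i$. For the same $i$ they are nonpositively correlated, because $1-2/M\le(1-1/M)^2$. So $\operatorname{Var}Z\le\mathbb EZ$, and $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/2$.

Suppose $(i,J)$ is empty, and let $z$ be the center of $J$. The first FFN can compute $\chi(2M(x_t-z))$ and $\chi(\omega(c_t-c_i))=\mathbf 1\{t=i\}$. The last, linear attention layer sums their product. With all other weights zero, this gives the network

$$
G(\mathbf s)=B\,\chi(2M(x_i-z)).
$$

It belongs to $\mathcal G$, has empirical risk zero, and has population risk $B^2/(3M)$.

Choose this network for the first empty pair, and choose the zero network if there is no such pair. This ERM has error at least $B^2/(6M)$. The claim follows from $M\le6\max(1,L/\gamma)$. ∎

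### B.5 Proof of Proposition 1

Take independent variables: $z_1,\dots,z_n$ uniform on $[0,1]$, $a_0$ uniform on $[\frac14,\frac12]$, and $x$ uniform on $[\frac12,1]$. Let $t\in J=[1-\frac1{2n},1]$.

The law of $(tz_1,\dots,tz_n,a_0/t,x)$ has density at most $t^{-n}\cdot4\cdot2\le16$ with respect to the original law of $(x_1,\dots,x_n,a,x)$. The resulting prompt $\mathbf s_t$ has inputs $tz_i$ and labels $a_0z_i$, and its target is $a_0x/t$. Put $E(t)=G(\mathbf s_t)-a_0x/t$. Since $|J|\le1$,

$$
16\,\mathcal R(G)\ge\mathbb E\int_JE(t)^2\,dt. \tag{10}
$$

Fix $z_1,\dots,z_n$, $a_0$ and $x$. The prompt is affine in $t$, so the hidden states are piecewise polynomials in $t$ of degree at most $k=3^{L_G}$. Each ReLU stage multiplies the number of pieces by at most $1+k(m_G\ell^2+d_{\rm embed}\ell)$. Hence $G(\mathbf s_t)$ is a single polynomial on some subinterval of $J$ of length $(k+2)h$, where $h=(2m_Gd_{\rm embed}\ell)^{-C''}$ and $C''$ depends only on $L_G$ and $L_{\rm FFN}$.

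The finite difference of order $k+1$ with step $h$ annihilates this polynomial. Applied to $a_0x/t$, it has absolute value

$$
\frac{a_0x\,(k+1)!\,h^{k+1}}{\prod_{j=0}^{k+1}(t+jh)}\ge\frac{h^{k+1}}8 .
$$

By Cauchy–Schwarz, $\sum_{j=0}^{k+1}E(t+jh)^2\ge(h/2)^{2k+2}/64$ for every $t$ in the initial segment of length $h$ of the subinterval. Integrating over this segment gives $\int_JE^2\ge h(h/2)^{2k+2}/64$. Together with (10), this proves the claim. ∎

## Appendix C: Results for Splines and Multiple Variables

**Proof of Theorem 4.** Appendix B.1 uses only the Lipschitz constant and the total variation of $\operatorname{clip}\circ\,p_f$. The spline has at most $mq$ monotone pieces, so this variation is at most $2Bmq$. Lemma 3 applies unchanged. ∎

**Proof of Theorem 5.** In case (a) of Appendix B.2, only Step 1 depends on the form of the features.

For (i), the features are $v_j(x)=\chi\big(d(x+R)/(2R)-j\big)$ for $0\le j\le d$. Column $(i,j)$ computes $v_j(x_i)$ by item 1 of Lemma 4.

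For (ii), column $(i,j)$ extracts the base-$(q+1)$ digits of $j$ one at a time. For each digit, it fetches the corresponding coordinate of $x_i$, raises it to that power as in Step 1, and multiplies the result into a running product. This takes $O(D\log(q+1))=O(\log2d)$ blocks and $O(1)$ further registers. The factor $D^2$ comes from $d_{\rm embed}^2$ in Lemma 3. ∎
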